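# THE SVD-LIKE ITERATION FOR BIPARTITE RANK-1 APPROXIMATION WITH ONE NEGATIVE EIGENVALUE: CYCLES, CHAOS, AND UNDECIDABILITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chu and Lin established the convergence of their SVD-like iteration for positive definite matrices under a nondegeneracy hypothesis, Condition S. They left open whether the iterates have at most two accumulation points when the matrix is merely symmetric. This paper shows that the answer is yes for generic matrices and no in general. One negative eigenvalue, arbitrarily small relative to the trace, allows the exact iteration to execute any finite program of arithmetic operations and strict comparisons, with every step unique and the objective strictly increasing. The threshold is sharp under Condition S. Positive semidefinite matrices then always give convergence, whereas one negative eigenvalue permits arbitrarily long limit cycles with probability close to one and makes convergence undecidable for a fixed rational matrix. Without Condition S, almost every starting point can lead to chaos. Cycles, chaos, and undecidability also occur for the see-saw method on positive definite density matrices.

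**Key words.** bipartite system, rank-1 approximation, nonlinear singular value problem, see-saw method, accumulation point, undecidability

**AMS subject classifications.** 65F10, 65H10, 15A69, 37N30, 03D35

## 1. Introduction.

An iteration that repeatedly takes the best response to a symmetric interaction tends to come to rest or to alternate between two states. The power method for a symmetric matrix is the familiar example. The reason is that a return to the previous state is always available and is exactly as good as the move just made. Any other move must pay for itself by increasing a bounded objective.

This paper examines how much that principle controls the SVD-like iteration of Chu and Lin [4]. The increase required at each step may tend to zero, and we show that this leaves room for arbitrary computation.

**1.1. SVD-like iteration.** Let $m,n\ge2$ and let $A\in\mathbb R^{mn\times mn}$ be symmetric. Approximating $A$ by a nonnegative multiple of a product state $(\mathbf x\mathbf x^\top)\otimes(\mathbf y\mathbf y^\top)$ leads to the maximization of
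$$\lambda(\mathbf x,\mathbf y)=(\mathbf x\otimes\mathbf y)^\top A(\mathbf x\otimes\mathbf y),\qquad \mathbf x\in S^{m-1},\ \mathbf y\in S^{n-1}.$$
Through $\mathbf x\otimes\mathbf y=\operatorname{vec}(\mathbf y\mathbf x^\top)$, we regard $A$ as a self-adjoint operator on $\mathbb R^{n\times m}$ with the Frobenius inner product. The induced operator norm is written $\|A\|$. Let $\mathcal M$ be the manifold of matrices $X=\mathbf y\mathbf x^\top$ with unit factors. The scheme [4, (3.9)] is
$$X^{[p+1]}\in\operatorname*{arg\,max}_{Y\in\mathcal M}\langle A(X^{[p]}),Y\rangle,\qquad \lambda^{[p+1]}=\|A(X^{[p]})\|_2. \tag{1.1}$$
We count accumulation points of $X^{[p]}$, so sign conventions for singular vectors play no role.

Call a matrix $C$ *simple* if $\sigma_1(C)>\sigma_2(C)$. The maximizer $\Pi(C)$ of $\langle C,\cdot\rangle$ on $\mathcal M$ is then unique and depends analytically on $C$. Symmetry gives
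$$\lambda^{[p+1]}-\lambda^{[p]}=\langle A(X^{[p]}),X^{[p+1]}-X^{[p-1]}\rangle\ge0. \tag{1.2}$$
A trajectory is *regular* if every $A(X^{[p]})$ is simple and $\lambda^{[p]}$ increases strictly. Given the first property, the second amounts to $X^{[p+1]}\ne X^{[p-1]}$ for all $p\ge1$.

The matrix $A$ satisfies *Condition S* [4, Definition 3.4] if the system
$$C\mathbf x=\lambda(\mathbf x,\mathbf y)\mathbf y,\qquad C^\top\mathbf y=\lambda(\mathbf x,\mathbf y)\mathbf x,\qquad C=A(\mathbf y\mathbf x^\top), \tag{1.3}$$
has finitely many unit solutions and $C$ is simple at each of them.

**1.2. Basic question.** By [4, Theorem 3.10], the iterates converge if $A$ is positive definite, Condition S holds, and $\lambda^{[p]}$ increases strictly. For symmetric $A$, Chu and Lin report after their equation (3.24) that they always observed at most two accumulation points but had no proof. A small example shows what can go wrong.

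*Example 1.* Let $m=n=6$. Index the three $2\times2$ diagonal blocks of $X$ modulo 3. Let $a_i,d_i$ be the diagonal entries of block $i$, and let $b_i$ be the mean of its off-diagonal entries. Define $A(X)$ to be block diagonal, with $j$th block
$$\begin{bmatrix}5a_{j-1}+4d_{j-1}&b_{j-1}\\ b_{j-1}&a_{j-1}\end{bmatrix}+\begin{bmatrix}5a_{j+1}+d_{j+1}&b_{j+1}\\ b_{j+1}&4a_{j+1}\end{bmatrix}.$$
The two maps displayed are adjoint to each other, so $A$ is symmetric.

Place $\mathbf x=\mathbf y=(\cos\theta,\sin\theta)^\top$ in block $i$, where $0<\theta<\pi/2$. With $\alpha=\sin^2\theta$ and $\beta=\sin\theta\cos\theta$, blocks $i+1$ and $i-1$ of $A(X)$ are
$$\begin{bmatrix}5-\alpha&\beta\\ \beta&1-\alpha\end{bmatrix},\qquad \begin{bmatrix}5-4\alpha&\beta\\ \beta&4-4\alpha\end{bmatrix}.$$
The first has norm greater than $5-\alpha$. The second has norm at most $5-4\alpha+\beta^2\le5-3\alpha$. Hence the iterate moves to block $i+1$, with a new angle given by $\tan2\theta'=\frac14\sin2\theta$. The trajectory is regular, its angles tend to zero, and it has three accumulation points.

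**1.3. Extent of the failure.** Call a symmetric matrix *$\varepsilon$-indefinite* if it has positive trace and exactly one negative eigenvalue, counted with multiplicity, which exceeds $-\varepsilon\operatorname{tr}A$. We prove the following statements, in exact arithmetic and for every $\varepsilon>0$.

1. Outside a proper algebraic set of symmetric matrices, every trajectory has at most two accumulation points. If $A$ is positive semidefinite and satisfies Condition S, every trajectory converges (Theorem 2.3).
2. Every program in the sense of Definition 3.1 is executed by (1.1) for some $\varepsilon$-indefinite matrix. The matrix can be chosen to satisfy Condition S (Theorems 3.5 and 4.2).
3. For every even $N\ge4$, some $\varepsilon$-indefinite matrix satisfying Condition S produces exactly $N$ accumulation points from a random start, with probability as close to one as desired (Theorem 4.3).
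4. For $\varepsilon$-indefinite matrices satisfying Condition S and suitable starts, the accumulation points in one diagonal block can form any nonempty compact subset of a cube. Convergence from a given start is undecidable for one fixed matrix of this kind (Theorems 5.1 and 5.2).
5. Without Condition S, almost every trajectory can be chaotic (Example 2). Cycles, chaos, and undecidability also occur for the see-saw method on positive definite density matrices (Theorem 5.3).

Chu and Lin derive the period-two relation [4, (3.24)] using simplicity at accumulation points. Condition S provides simplicity only at solutions of (1.3), and statement 3 shows that it does not imply that relation. When simplicity does hold at the accumulation points, Lemma 2.2 confirms their observation.

**1.4. Related work.** Period-two theorems for symmetric networks are due to Goles and Olivos [6] and, for continuous states, to Marcus and Westervelt [11]. Uschmajew [16] proved that the higher-order power method converges without a genericity assumption. Convergence theorems for methods that solve eigenproblems exactly use a spectral gap. Examples are those of Levitt [8] for the Roothaan iteration, and of Xu [17] and Li, Wang, and Yang [9] for higher-order orthogonal iteration. Lemma 2.2 adapts the Łojasiewicz argument of [8, 17], and we claim no novelty for that technique.

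On the negative side, Powell [15] exhibited cycling of coordinate descent with three blocks. Bolte and Pauwels [3] constructed nonconvergent alternating minimization for smooth convex functions by interpolating sublevel sets. In (1.1), by contrast, the objective must be a symmetric bilinear form and every step is an SVD.

Two ideas in our construction have precedents. Orponen [14] used graded weights to simulate convergent asymmetric networks by symmetric ones. The encoding of a computational step in the kernel of a positive semidefinite penalty is familiar from Kitaev's Hamiltonian construction [7]. Here the grading is carried by the iterate itself, through the angle $\theta$ of Example 1, so a fixed matrix supports an infinite computation.

Section 2 proves the positive results. Section 3 builds the matrix of a program, and section 4 enforces Condition S. Section 5 applies the construction to particular programs.

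## 2. Alternating maximization formulation.

The scheme (1.1) is alternating maximization of $h(X,Y)=\langle A(X),Y\rangle$ on $\mathcal M\times\mathcal M$. Let $\widehat\lambda=\lim\lambda^{[p]}$. By continuity, every accumulation point $(\widehat X,\widehat Y)$ of the pairs $(X^{[p]},X^{[p+1]})$ satisfies
$$h(\widehat X,\widehat Y)=\|A(\widehat X)\|_2=\|A(\widehat Y)\|_2=\widehat\lambda. \tag{2.1}$$

**2.1. Role of the gap.** We begin with a standard estimate.

**Lemma 2.1.** *If $C$ is simple and $Y\in\mathcal M$, then*
$$\langle C,\Pi(C)-Y\rangle\ge\tfrac12\big(\sigma_1(C)-\sigma_2(C)\big)\|\Pi(C)-Y\|_F^2.$$

*Proof.* Let $a,b$ be the inner products of the two factors of $Y$ with those of $\Pi(C)$. Then
$$\langle C,Y\rangle\le\sigma_1ab+\sigma_2\sqrt{(1-a^2)(1-b^2)}\le\sigma_1ab+\sigma_2(1-ab),$$
while $\|\Pi(C)-Y\|_F^2=2(1-ab)$. ∎

**Lemma 2.2.** *Suppose that $A(\widehat X)$ and $A(\widehat Y)$ are simple for one accumulation pair. Then $X^{[2p]}$ and $X^{[2p+1]}$ converge.*

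*Proof.* Let $Z_p$ be the pair consisting of $X^{[p-1]}$ and $X^{[p]}$, with the even index first. Set
$$\epsilon_p=\widehat\lambda-\lambda^{[p]},\qquad d_p=\|Z_{p+1}-Z_p\|_F=\|X^{[p+1]}-X^{[p-1]}\|_F.$$
After a possible interchange, $\widehat Z=(\widehat X,\widehat Y)$ is an accumulation point of $Z_p$. Since $h$ is analytic, the Łojasiewicz inequality [10] gives a ball $\mathcal B$ about $\widehat Z$ on which $|h-\widehat\lambda|^{1-s}\le K\|\nabla h\|$, for some $K>0$ and $s\in(0,1)$. Shrink $\mathcal B$ so that both singular value gaps are at least some $2k>0$ on it.

Suppose $Z_p\in\mathcal B$ and $p\ge2$. By (1.2) and Lemma 2.1,
$$\epsilon_p-\epsilon_{p+1}\ge kd_p^2.$$
The gradient of $h$ with respect to $X^{[p]}$ vanishes at $Z_p$. Its gradient with respect to $X^{[p-1]}$ is the tangential part of $A(X^{[p]}-X^{[p-2]})$. Thus $\|\nabla h(Z_p)\|\le\|A\|d_{p-1}$.

If $\epsilon_p$ is eventually zero, then $Z_p$ is constant after its next visit to $\mathcal B$. Otherwise, concavity of $t^s$ gives $d_p^2\le K'd_{p-1}(\epsilon_p^s-\epsilon_{p+1}^s)$ for a constant $K'$, whence
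$$2d_p\le d_{p-1}+K'(\epsilon_p^s-\epsilon_{p+1}^s).$$
If $Z_q,\dots,Z_\ell\in\mathcal B$, summation yields
$$\sum_{p=q}^{\ell}d_p\le2\sqrt{\epsilon_q/k}+K'\epsilon_q^s.$$
Choose $q$ large with $Z_q$ close to $\widehat Z$. By induction the sequence never leaves $\mathcal B$, and it has finite length. ∎

**2.2. Convergence analysis.** Here and in section 4 we use the following facts about semialgebraic sets and maps [2]. The dimension of a set is at most the dimension of its image plus the largest fiber dimension. Images do not have larger dimension, and the points with infinite fibers form a set of smaller dimension than the source. A semialgebraic subset of $\mathbb R^q$ of dimension below $q$ lies in a proper algebraic subset.

**Theorem 2.3.** *Consider (1.1) with any starting point and any choice of maximizers.*

(a) *For all symmetric $A$ outside a proper algebraic subset, $X^{[2p]}$ and $X^{[2p+1]}$ converge.*

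(b) *If $A$ is positive semidefinite and satisfies Condition S, then $X^{[p]}$ converges.*

*Proof.* (a) Put $D=\dim\mathcal M=m+n-2$. Fix $\widehat X,\widehat Y\in\mathcal M$ with $\widehat Y\ne\pm\widehat X$. The map $A\mapsto(A(\widehat X),A(\widehat Y))$ is onto the space of pairs $(C_1,C_2)$ with $\langle C_1,\widehat Y\rangle=\langle C_2,\widehat X\rangle$.

In orthonormal bases beginning with the factors of $\widehat Y$ and of $\widehat X$, respectively, (2.1) forces $C_1=\lambda\oplus C_1'$ and $C_2=\lambda\oplus C_2'$ for a scalar $\lambda$. These pairs form a subspace of codimension $2D$. Within it, a repeated singular value of $C_1$ or $C_2$ is a nontrivial polynomial condition. The matrices $A$ for which (2.1) holds and simplicity fails therefore have codimension at least $2D+1$. Letting $(\widehat X,\widehat Y)$ vary over its $2D$ parameters leaves codimension at least one.

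For $\widehat Y=\pm\widehat X$, the same count applied to $A\mapsto A(\widehat X)$ gives codimension $D+1$ against $D$ parameters. Outside these exceptional sets, Lemma 2.2 applies.

(b) By (2.1),
$$\langle A(\widehat X-\widehat Y),\widehat X-\widehat Y\rangle=h(\widehat X,\widehat X)+h(\widehat Y,\widehat Y)-2\widehat\lambda\le0.$$
Hence $A(\widehat X)=A(\widehat Y)$, and both $\widehat X$ and $\widehat Y$ maximize $\langle A(\widehat X),\cdot\rangle$. In particular, $\widehat X$ solves (1.3). Condition S makes $A(\widehat X)$ simple, so $\widehat X=\widehat Y$. Lemma 2.2 completes the proof. ∎

## 3. Program formulation.

The three blocks of Example 1 now become the nodes of a flowchart, and each block receives an additional tensor factor that stores data.

**Definition 3.1.** A *program* of dimension $d\ge1$ is a finite directed bipartite graph with nonempty sides $V_0,V_1$, in which any two nodes are joined by at most one edge, regardless of direction. Each edge $i\to j$ carries a matrix $B_{ij}$ with $d^2$ columns and a symmetric matrix $Q_{ij}\in\mathbb R^{d\times d}$.

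A *state* is a pair $(i,\mathbf w)$, with $\mathbf w\in S^{d-1}$ taken up to sign. It has the *successor* $(j,\mathbf w')$ if

1. the edge $i\to j$ is the unique minimizer of $\mathbf w^\top Q_{ij}\mathbf w$ among the edges leaving $i$, and
2. $\pm\mathbf w'$ are the only unit solutions of $B_{ij}(\mathbf w\otimes\mathbf w')=0$.

A *run* is a sequence of states, each the successor of the preceding one.

Adding a common multiple of the identity to all $Q_{ij}$ changes no run, so we assume $Q_{ij}\succeq4I$.

This definition includes ordinary flowcharts over the real numbers, as in [1], provided that ties and divisions by zero do not occur. Store registers $\mathbf z\in\mathbb R^{d-1}$ as $\mathbf w=(w_0,\dots,w_{d-1})\propto(1,\mathbf z)$.

- An affine assignment $\mathbf z\leftarrow L\mathbf z+\mathbf b$ is expressed by the bilinear equations $w_0w_l'=(b_lw_0+\sum_kL_{lk}w_k)w_0'$.
- The assignment $z_k\leftarrow z_rz_s$, with $s\ne k$, uses $w_0w_k'=w_rw_s'$. The assignment $z_k\leftarrow1/z_r$ uses $w_rw_k'=w_0w_0'$. In both cases the other registers are copied by $w_0w_l'=w_lw_0'$.
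- Every polynomial in $\mathbf z$ of degree at most two has the form $\mathbf w^\top Q\mathbf w/w_0^2$. A node can therefore branch to the smallest of finitely many such polynomials.

To meet the requirements on the graph, replace each edge of the flowchart by a path of four edges, of which the last three copy the data.

**3.1. Matrix of a program.** Suppose that the program has $N$ nodes. Give each node a copy $U_i$ of $\mathbb R^d\otimes\mathbb R^{d+2}$, and set
$$\mathbb R^n=\mathcal U_0\oplus\mathcal U_1\oplus\mathbb R\mathbf e_*,\qquad \mathcal U_a=\bigoplus_{i\in V_a}U_i,\qquad m=n=Nd(d+2)+1.$$
The spare coordinate $\mathbf e_*$ is not needed until section 4. On $\mathbb R^{d+2}$, define
$$D=I-\mathbf e_1\mathbf e_1^\top,\qquad R=\tfrac12(\mathbf e_1\mathbf e_2^\top+\mathbf e_2\mathbf e_1^\top),\qquad \mathbf u(\theta)=\cos\theta\,\mathbf e_1+\sin\theta\,\mathbf e_2.$$

Let $\mathcal K$ be the space of block diagonal matrices that vanish on $\mathbf e_*$ and have blocks
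$$H_i\otimes I+I\otimes(\mu_iD+\nu_iR),\qquad H_i=H_i^\top,\quad \mu_i,\nu_i\in\mathbb R. \tag{3.1}$$
Let $P$ be the orthogonal projection of $\mathbb R^{n\times n}$ onto $\mathcal K$. For a matrix $X$ with diagonal blocks $X_i$, put
$$t_i=\operatorname{tr}X_i,\qquad \alpha_i=\langle X_i,I\otimes D\rangle,\qquad \beta_i=\langle X_i,I\otimes R\rangle.$$
Define the symmetric matrix $W_i$ by $\langle W_i,H\rangle=\langle X_i,H\otimes I\rangle$ for all symmetric $H$. These quantities depend only on $P(X)$. With primes denoting the same quantities for $X'$, assign to each edge the bilinear cost
$$g_{ij}(X,X')=\langle B_{ij}^\top B_{ij},W_i\otimes W_j'\rangle+\alpha_it_j'+\langle Q_{ij},W_i\rangle\alpha_j'-2\beta_i\beta_j'.$$
Define a self-adjoint operator $\Gamma=P\Gamma P$ by
$$\langle\Gamma(X),X'\rangle=\sum_{i\to j}\big(g_{ij}(X,X')+g_{ij}(X',X)\big)+3\sum_{(i,j)}t_it_j',$$
where the last sum runs over ordered pairs of nonadjacent nodes on opposite sides. Fix a positive integer $\gamma\ge\|\Gamma\|$.

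Let $J_a\in\mathcal K$ be the orthogonal projector onto $\mathcal U_a$, and write $\tau_a=\langle J_a,X\rangle$. For an integer $c\ge0$, the matrix of the program is
$$A_0(X)=2P(X)-\gamma^{-1}\Gamma(X)+10(\tau_0J_1+\tau_1J_0)+c(\tau_0+\tau_1)(J_0+J_1). \tag{3.2}$$
It is self-adjoint, satisfies $A_0=PA_0P$, and is rational if the program is.

We also need a family of perturbations. Partition matrices into nine blocks, indexed by $\{0,1,*\}^2$ according to the decomposition of $\mathbb R^n$. Let $\mathcal E$ be the space of self-adjoint operators that, for $a=0,1$, map matrices supported in block $(a,a)$ to matrices supported in $\{a,*\}^2$. The identity belongs to $\mathcal E$, and rational operators are dense in it.

**Lemma 3.2.** *The operator $A_0$ is invertible on $\mathcal K$. Given $\varepsilon>0$, if $c$ is large enough, then $A_0+E$ is $\varepsilon$-indefinite for every $E\succeq0$ with $\|E\|<7$. If $\|E-6I\|<1$, then also $\langle(A_0+E)(X),X\rangle>0$ on $\mathcal M$.*

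*Proof.* We have
$$\langle A_0(X),X\rangle=q(X)+20\tau_0\tau_1+c(\tau_0+\tau_1)^2,\qquad \|P(X)\|_F^2\le q(X)\le3\|P(X)\|_F^2.$$
On the hyperplane $\tau_0=0$, this form is nonnegative, and it is positive definite within $\mathcal K$.

Choose $i\in V_0$ and $j\in V_1$, and let $X=(I_{U_i}-I_{U_j})/(d(d+2))\in\mathcal K$. Then $\tau_0=1$, $\tau_1=-1$, and $\|X\|_F^2\le2/3$, so
$$\langle(A_0+E)(X),X\rangle\le\tfrac{20}{3}-20<0.$$
Thus there is exactly one negative eigenvalue. For $E=0$, the remaining eigenvalues on $\mathcal K$ are positive.

By the Cauchy–Schwarz inequality, $20|\tau_0\tau_1|\le5n\|X\|_F^2$ for every $X$. The negative eigenvalue is therefore at least $-5n$, while the trace tends to infinity with $c$. Finally, $|\tau_0|+|\tau_1|\le1$ on $\mathcal M$. There $20\tau_0\tau_1\ge-5$, which proves the last assertion. ∎

From now on, $\varepsilon$ and such a $c$ are fixed.

**3.2. Trajectory analysis.** Represent a state by the unit vectors
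$$\mathbf v(i,\mathbf w,\theta)=\mathbf w\otimes\mathbf u(\theta)\in U_i,\qquad 0<|\theta|<\pi/2.$$
The next lemma shows that the iteration respects the direction of the edges, although the matrix is symmetric.

**Lemma 3.3.** *Let $A=A_0+E$, where $E\in\mathcal E$ and $\|E\|<7$. Suppose that $(i,\mathbf w)$ has the successor $(j,\mathbf w')$, and let $\mathbf v=\mathbf v(i,\mathbf w,\theta)$. Then $A(\mathbf v\mathbf v^\top)$ is simple and*
$$\Pi\big(A(\mathbf v\mathbf v^\top)\big)=\mathbf v'\mathbf v'^\top,\qquad \mathbf v'=\mathbf v(j,\mathbf w',\theta'),\qquad \theta'=\frac12\arctan\frac{\sin2\theta}{\mathbf w^\top Q_{ij}\mathbf w}.$$
*In particular, $0<|\theta'|\le|\theta|/4$.*

*Proof.* Write $X=\mathbf v\mathbf v^\top$, let $i\in V_a$, and put $b=1-a$. With respect to $\mathcal U_b\oplus\mathcal U_b^\perp$, the matrix $A(X)$ is a direct sum $C_1\oplus C_2$, where
$$C_1=(10+c)I-\gamma^{-1}\Gamma(X),\qquad C_2=2P(X)+cJ_a+E(X).$$
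Here $C_1\succeq(9+c)I$ and $\|C_2\|_2\le2+c+\|E\|<9+c$. It therefore suffices to find the least eigenvalue of $\Gamma(X)$ on $\mathcal U_b$ and its eigenspace.

Set $\alpha=\sin^2\theta$ and $\beta=\sin\theta\cos\theta\ne0$. For $\kappa>0$, the matrix
$$\kappa D-2\beta R=\begin{bmatrix}0&-\beta\\-\beta&\kappa\end{bmatrix}\oplus\kappa I$$
has least eigenvalue
$$\varphi(\kappa)=-\frac{\beta^2}{\kappa/2+\sqrt{\kappa^2/4+\beta^2}}\in(-\beta^2/\kappa,0),$$
with eigenvector $\mathbf u(\frac12\arctan(2\beta/\kappa))$. Its other eigenvalues are at least $\kappa$, and $\varphi$ is strictly increasing.

The matrix $\Gamma(X)$ is block diagonal, with three kinds of blocks $U_k\subset\mathcal U_b$.

*Nonadjacent nodes.* The block is $3I$.

*Edges $k\to i$.* The block is
$$(H+\alpha Q_{ki})\otimes I+I\otimes(D-2\beta R),$$
where $H\succeq0$ represents the form $\mathbf z\mapsto\|B_{ki}(\mathbf z\otimes\mathbf w)\|^2$. Its eigenvalues are at least $4\alpha-\beta^2\ge3\alpha$.

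*Edges $i\to k$.* With $\kappa_k=\mathbf w^\top Q_{ik}\mathbf w\ge4$, the block is
$$H\otimes I+I\otimes(\alpha I+\kappa_kD-2\beta R),$$
where $H\succeq0$ represents $\mathbf z\mapsto\|B_{ik}(\mathbf w\otimes\mathbf z)\|^2$. Its eigenvalues are at least $\alpha+\varphi(\kappa_k)$. For $k=j$, the kernel of $H$ is $\mathbb R\mathbf w'$, so this bound is attained, with eigenspace $\mathbb R\mathbf v'$.

We have $\alpha+\varphi(\kappa_j)<\alpha$, and $\kappa_j<\kappa_k$ for every other outgoing edge. Hence $\mathbb R\mathbf v'$ is the entire least eigenspace. The bound on $\theta'$ follows from $\kappa_j\ge4$. ∎

The Kronecker sums in (3.1) have a second purpose. They bring almost every starting point to a state of the program in one step.

**Lemma 3.4.** *Let $\mathcal N\subset S^{d-1}$ be a null set. For almost every $(\mathbf x,\mathbf y)$, the matrix $C=A_0(\mathbf y\mathbf x^\top)$ is simple and $\Pi(C)=\pm\mathbf v\mathbf v^\top$, where $\mathbf v=\mathbf v(i,\mathbf w,\theta)$ with $\mathbf w\notin\mathcal N$ and $0<|\theta|<\pi/2$.*

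*Proof.* First consider almost every $C\in\mathcal K$. In (3.1), each $H_i$ has distinct eigenvalues and each $\nu_i$ is nonzero. By rotational invariance, no unit eigenvector of $H_i$ belongs to $\mathcal N$. The extreme eigenvalues of $\mu_iD+\nu_iR$ are $(\mu_i\pm\sqrt{\mu_i^2+\nu_i^2})/2$. They are simple and have eigenvectors $\mathbf u(\theta)$ with $0<|\theta|<\pi/2$. Adding independent scalar matrices to the $H_i$ shows that the $2N$ extreme eigenvalues of the blocks have distinct nonzero moduli almost everywhere. The conclusion thus holds for almost every $C\in\mathcal K$.

Since $A_0$ is invertible on $\mathcal K$, it remains to show that null sets have null preimages under $(\mathbf x,\mathbf y)\mapsto P(\mathbf y\mathbf x^\top)$. By homogeneity we may work on $\mathbb R^{2n}$. The map is polynomial, so it suffices to find one point where its differential is onto.

Let $Z\in\mathbb R^{(d+2)\times d}$ have the columns $\mathbf e_1+\mathbf e_2+\mathbf e_3,\mathbf e_4,\dots,\mathbf e_{d+2}$. Let $\mathbf x$ equal $\operatorname{vec}Z$ in every $U_i$. If $M\in\mathcal K$ is orthogonal to all $\mathbf y\mathbf x^\top$, then $M\mathbf x=0$. In each block, this says
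$$ZH+(\mu D+\nu R)Z=0.$$
The first column shows that $\frac\nu2\mathbf e_1+(\mu+\frac\nu2)\mathbf e_2+\mu\mathbf e_3$ lies in the range of $Z$. This forces $\mu=\nu=0$, and then $H=0$. Hence $\mathbf y\mapsto P(\mathbf y\mathbf x^\top)$ is onto. ∎

**Theorem 3.5.** *For every program and every $\varepsilon>0$, the $\varepsilon$-indefinite matrix $A_0$ has the following properties.*

(a) *For each infinite run $(i_p,\mathbf w_p)$ and each $0<|\theta_0|<\pi/2$, there is a regular trajectory*
$$X^{[p]}=\mathbf v_p\mathbf v_p^\top,\qquad \mathbf v_p=\mathbf v(i_p,\mathbf w_p,\theta_p),\qquad 0<|\theta_{p+1}|\le|\theta_p|/4. \tag{3.3}$$

(b) *Suppose that, at every node, almost every state has an infinite run. Then almost every starting point has a regular trajectory that is, up to one overall sign, of the form (3.3) for $p\ge1$. Its data $\mathbf w_1$ almost surely avoid any prescribed null set.*

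*Proof.* Apply Lemmas 3.2–3.4 and use $\Pi(-C)=-\Pi(C)$. Since the graph has no directed cycle of length two, $i_{p+1}\ne i_{p-1}$, which gives strict increase. In (b), we also have $X^{[2]}\ne X^{[0]}$, because $X^{[0]}$ is almost surely not supported on a single node. ∎

## 4. Enforcing Condition S.

The matrix $A_0$ has product vectors in its kernel and so violates Condition S. We now remove this degeneracy.

**4.1. Perturbation.** The spare coordinate makes $\mathcal E$ large enough for a dimension count.

**Lemma 4.1.** *For every self-adjoint $A'$ on $\mathbb R^{n\times n}$, the matrix $A'+E$ satisfies Condition S for all $E$ outside a proper algebraic subset of $\mathcal E$.*

*Proof.* Fix $X=\mathbf y\mathbf x^\top\in\mathcal M$. Let $\mathcal I,\mathcal J\subset\{0,1,*\}$ index the nonzero components of $\mathbf y$ and $\mathbf x$. Let $Y\ne0$ be the part of $X$ in a block $(a,b)\in\mathcal I\times\mathcal J$, and let $Z$ be supported in a block $(a',b')$. The self-adjoint operator
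$$E=\langle Y,\cdot\rangle Z+\langle Z,\cdot\rangle Y-\frac{\langle Z,X\rangle}{\|Y\|_F^2}\langle Y,\cdot\rangle Y$$
satisfies $E(X)=\|Y\|_F^2Z$. It belongs to $\mathcal E$ if $a'\in\{a,*\}$ and $b'\in\{b,*\}$. It also belongs to $\mathcal E$, for any $(a',b')$, if $(a,b)=(*,*)$.

Suppose first that $*\notin\mathcal I\cap\mathcal J$. Consider the submatrix of $C=(A'+E)(X)$ with block rows $\mathcal I\cup\{*\}$ and block columns $\mathcal J\cup\{*\}$. Let its size be $k\times l$. By the preceding paragraph, it is a surjective affine function of $E$. The system (1.3) therefore imposes at least $k+l-2$ independent conditions on $E$. The pairs $(\mathbf x,\mathbf y)$ with these supports have dimension at most $k+l-3$. Hence the operators $E$ that admit such a solution form a set of dimension below $\dim\mathcal E$.

Suppose next that $x_*y_*\ne0$. Now the whole of $C$ is a surjective affine function of $E$, and (1.3) imposes $2n-2$ independent conditions. The set of solutions $(\mathbf x,\mathbf y,E)$ has dimension at most $\dim\mathcal E$. Its fibers over $E$ are thus finite outside a set of smaller dimension.

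Finally, in bases beginning with $\mathbf y$ and $\mathbf x$, the matrices allowed by (1.3) are $\lambda\oplus C'$, with $\lambda$ and $C'$ arbitrary. A repeated singular value is a further nontrivial polynomial condition. The solutions at which $C$ is not simple therefore form a set of dimension below $\dim\mathcal E$, and so does their projection to $\mathcal E$. ∎

**Theorem 4.2.** *For every program and every $\varepsilon>0$, there is an $\varepsilon$-indefinite matrix $A$ that satisfies Condition S, has $\lambda(\mathbf x,\mathbf y)>0$ for all unit $\mathbf x,\mathbf y$, and has property (a) of Theorem 3.5. It can be taken rational if the program is rational.*

*Proof.* Apply Lemma 4.1 to $A_0$, and choose a rational $E$ outside the exceptional set with $\|E-6I\|<1$. Lemmas 3.2 and 3.3 apply to $A=A_0+E$. ∎

**4.2. Stability analysis.** Theorem 4.2 concerns special starting points. For cycles, the failure under Condition S can be made to occur from most starting points.

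**Theorem 4.3.** *Let $N\ge4$ be even and $\varepsilon,\delta>0$. For $m=n=3N+1$, there is a rational $\varepsilon$-indefinite matrix satisfying Condition S such that, with probability at least $1-\delta$, the trajectory from a uniformly random start is regular and has exactly $N$ accumulation points.*

*Proof.* Take the directed $N$-cycle with $d=1$, $B_{ij}=0$, and $Q_{ij}=4$. We omit $\mathbf w$ from the notation. Let $A=A_0+E$, where $E\in\mathcal E$ and $\|E\|\le\eta$. We choose a small constant $\zeta>0$ depending on $A_0$, and then choose $\eta$ smaller still.

For $i\in V_a$ and $0<|\theta|\le1/10$, let $\mathcal T(i,\theta)$ consist of those $X\in\mathcal M$ for which
$$\|X-\mathbf v\mathbf v^\top\|_F\le\zeta\theta^2,\qquad \|X-J_aXJ_a\|_F\le\theta^4,\qquad \mathbf v=\mathbf v(i,\theta).$$
We claim that, for $X\in\mathcal T(i,\theta)$, the matrix $A(X)$ is simple and the next iterate lies in $\mathcal T(i+1,\theta')$ for some $|\theta|/5\le|\theta'|\le|\theta|/3$.

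Write $A(X)=C+F$, where
$$C=A_0(X)+E(J_aXJ_a),\qquad \|F\|_F\le\eta\theta^4.$$
With $b=1-a$, the matrix $C$ splits as $C_1\oplus C_2$ on $\mathcal U_b\oplus\mathcal U_b^\perp$. Its part $C_1$ has blocks of the form (3.1) and lies within $\|A_0\|\zeta\theta^2$ of the corresponding part of $A_0(\mathbf v\mathbf v^\top)$. By the proof of Lemma 3.3, the latter has a gap of at least $2\gamma^{-1}\sin^2\theta$ below its largest eigenvalue. For small $\zeta$ and $\eta$, it follows that
$$\sigma_1(C)-\sigma_2(C)\ge\theta^2/\gamma,\qquad \sigma_1(C+F)-\|C_2\|_2\ge2,$$
and that the largest eigenvalue of $C_1$ belongs to node $i+1$.

That block is a scalar matrix minus $\gamma^{-1}(\kappa D-2\beta R)$, where $\kappa=4+O(\zeta\theta^2)$ and $2\beta=\sin2\theta+O(\zeta\theta^2)$. Thus $\Pi(C)=\mathbf v'\mathbf v'^\top$, with $\mathbf v'=\mathbf v(i+1,\theta')$ and $\theta'=\frac12\arctan(2\beta/\kappa)$. This gives the required bounds on $\theta'$.

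For small $\eta$, the matrix $C+F$ is simple. Let $X'=\mathbf y'\mathbf x'^\top=\Pi(C+F)$. Optimality gives $\langle C,\Pi(C)-X'\rangle\le\langle F,X'-\Pi(C)\rangle$, so Lemma 2.1 yields
$$\|X'-\mathbf v'\mathbf v'^\top\|_F\le2\gamma\eta\theta^2\le50\gamma\eta\,\theta'^2.$$
Project the two singular vector equations for $C+F$ onto $\mathcal U_b^\perp$, take norms, and add. This gives
$$\big(\sigma_1(C+F)-\|C_2\|_2\big)\big(\|\mathbf x'_\perp\|+\|\mathbf y'_\perp\|\big)\le2\|F\|_2.$$
Consequently $\|X'-J_bX'J_b\|_F\le\eta\theta^4\le625\eta\,\theta'^4$. The claim follows once $50\gamma\eta\le\zeta$ and $625\eta\le1$.

After entering one of the sets $\pm\mathcal T(i,\theta)$, a trajectory therefore visits the nodes cyclically while $\theta\to0$. It has exactly $N$ accumulation points.

For $E=0$, Theorem 3.5 shows that almost every start has a regular trajectory with $X^{[3]}=\pm\mathbf v\mathbf v^\top$ and $0<|\theta_3|<\pi/32<1/10$. Fix such a start. By continuity of $\Pi$, for all sufficiently small $E$ the first four steps remain regular and $X^{[3]}\in\pm\mathcal T(i_3,\theta_3)$. As $\eta$ decreases to zero, the sets of starts for which this holds for all $\|E\|\le\eta$ increase to a set of full measure.

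Fix $\eta$ for which that measure is at least $1-\delta$. By Lemmas 4.1 and 3.2, a suitable rational $E$ near $\frac\eta2I$ gives the required matrix. ∎

## 5. Applications.

Further examples now require only the choice of a program.

*Example 2.* Take a directed 4-cycle with registers $z_1,z_2$, so that $d=3$ and $n=61$. Its edges perform
$$z_2\leftarrow1/z_1,\qquad z_1\leftarrow(z_1-z_2)/2,\qquad z_2\leftarrow0,\qquad \mathbf z\leftarrow\mathbf z.$$
One circuit sends $z_1=\cot\phi$ to $\cot2\phi$. By Theorem 3.5(b), for the matrix $A_0$ and almost every start, the data at successive visits to the first node are eventually
$$\mathbf w=\pm(\sin2^k\phi,\ \cos2^k\phi,\ 0),\qquad k=0,1,2,\dots.$$
The map from the first state to $\phi$ pulls null sets back to null sets, so $\phi/\pi$ is almost surely normal in base 2. Almost every trajectory is thus regular, follows an equidistributed orbit of the chaotic angle-doubling map, and has a whole circle of accumulation points.

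**5.1. Accumulation sets.** The starting point can also store an arbitrary compact set.

**Theorem 5.1.** *For every $k\ge1$ and $\varepsilon>0$, there is a rational $\varepsilon$-indefinite matrix satisfying Condition S, with a distinguished diagonal block, that has the following property. For every nonempty compact $K\subset[0,1]^k$, there is a regular trajectory whose accumulation points supported in that block form a set homeomorphic to $K$.*

*Proof.* List the vertices of the cube as $\mathbf c_0=0,\mathbf c_1,\dots,\mathbf c_{2^k-1}$, and put $b=2^{k+1}+3$. Use registers $\mathbf z\in\mathbb R^k$ and $\xi$. An infinite word $a_1a_2\cdots$ in the letters $0,\dots,2^k$ is stored as
$$\xi=\sum_{t\ge1}(2a_t+1)b^{-t}\in(0,1).$$
A reading node has one edge for each letter $a$ and selects the edge that minimizes $(b\xi-2a-\frac32)^2$. This selects $a_1$ uniquely. The edge erases that letter by $\xi\leftarrow b\xi-2a-1$. If $a<2^k$, it also performs $\mathbf z\leftarrow(\mathbf z+\mathbf c_a)/2$ and returns to the reading node. If $a=2^k$, it leads to an output node, whose only edge resets $\mathbf z$ to zero and returns.

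Choose dyadic points $\mathbf z_s\in[0,1)^k$ whose accumulation set is $K$. Each is produced from zero by a finite word. For $s=1,2,\dots$, concatenate $s$ zeros, the word for $\mathbf z_s$, and the letter $2^k$.

Start at the reading node with this word and $\mathbf z=0$. At the $s$th output we have $\mathbf z=\mathbf z_s$, and along the outputs $\xi\to1/(b-1)$. By Theorem 4.2, the accumulation points in the output block are the rank-1 projectors onto $(1,\mathbf z,1/(b-1))\otimes\mathbf e_1$, for $\mathbf z\in K$. ∎

**5.2. Undecidability.** A counter machine is a finite flowchart that increments, decrements, and tests for zero finitely many nonnegative integers. There is a fixed counter machine for which halting from given initial counter values is undecidable [12].

**Theorem 5.2.** *For every $\varepsilon>0$, there is a rational $\varepsilon$-indefinite matrix satisfying Condition S for which the following problem is undecidable: given a nonzero integer vector $\mathbf x$, does (1.1) converge from $\mathbf x\mathbf x^\top/\|\mathbf x\|^2$? This remains true under the promise that every step is uniquely determined.*

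*Proof.* Express the machine as a program, testing for zero by comparing a counter with $1/2$. Let $f$ be its halting node. For a large integer $M$, put
$$T=I_{U_f}+M\mathbf e_*\mathbf e_*^\top,\qquad A_1=A_0+\langle T,\cdot\rangle T.$$
Let $A=A_1+E$, where the rational $E\in\mathcal E$ is chosen by Lemma 4.1 with $\|E-6I\|<1$. The estimates below are uniform in such $E$, so $M$ can be fixed first. The added term is positive semidefinite, and the negative direction in Lemma 3.2 can be chosen away from $f$. Hence $A$ is $\varepsilon$-indefinite.

For initial counters $\mathbf z$, take $\mathbf x=(1,\mathbf z)\otimes(\mathbf e_1+\mathbf e_2)$ at the initial node. Until $f$ is reached, $\langle T,X^{[p]}\rangle=0$ and Lemma 3.3 applies. If the machine never halts, consecutive iterates are orthogonal forever, so they do not converge.

If it halts, then at node $f$ we have $A(X)/M=\mathbf e_*\mathbf e_*^\top+O(1/M)$. The next iterate is unique and lies in the convex set
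$$\Omega=\{X:\|X\|_F\le1,\ X_{**}\ge1/2\}.$$
On $\Omega$, we have $\langle T,X\rangle\ge M/2-\sqrt n$ and
$$\frac{A(X)}{M\langle T,X\rangle}=\mathbf e_*\mathbf e_*^\top+\frac{I_{U_f}}M+\frac{(A_0+E)(X)}{M\langle T,X\rangle}.$$
The last term and its derivative are $O(M^{-2})$. Since $\Pi$ is analytic near $\mathbf e_*\mathbf e_*^\top$, the map $X\mapsto\Pi(A(X))$ is a contraction of $\Omega$ into itself for large $M$. The iterates therefore converge exactly when the machine halts. ∎

**5.3. See-saw iteration.** For (1.1), one can avoid these phenomena by shifting $A$, as recommended in [4]. A shift has no effect on the closely related see-saw method [5, 13],
$$\mathbf x^{[p+1]}\in\operatorname*{arg\,max}_{\|\mathbf x\|=1}\lambda(\mathbf x,\mathbf y^{[p]}),\qquad \mathbf y^{[p+1]}\in\operatorname*{arg\,max}_{\|\mathbf y\|=1}\lambda(\mathbf x^{[p+1]},\mathbf y). \tag{5.1}$$
This is the power-like scheme of [4] with each power step replaced by an exact eigenvector computation.

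**Theorem 5.3.** *For every program, there are positive definite density matrices, arbitrarily close to the maximally mixed state, for which the sequence $\mathbf y^{[0]},\mathbf x^{[1]},\mathbf y^{[1]},\dots$ started at $\mathbf v_0$ reproduces the vectors $\mathbf v_p$ of (3.3), up to sign. Every maximizer is unique up to sign. Under the hypothesis of Theorem 3.5(b), almost every $\mathbf y^{[0]}$ leads to such a sequence from $\mathbf x^{[1]}$ on, with initial data outside any prescribed null set.*

*Moreover, convergence of (5.1) up to sign from a given normalized integer vector is undecidable for a fixed rational positive definite density matrix.*

*Proof.* Delete the coordinate $\mathbf e_*$. Rearrange the entries of $A_0$ into a matrix $\widetilde A$ by requiring
$$\langle\widetilde A,Y\otimes Z\rangle=\langle A_0(Y),Z\rangle\quad\text{for all }Y,Z.$$
This matrix is symmetric, because $A_0$ is self-adjoint and annihilates skew-symmetric matrices. For large $t$, the matrix $\rho=(\widetilde A+tI)/\operatorname{tr}(\widetilde A+tI)$ is positive definite and close to the maximally mixed state.

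Either half-step of (5.1) for $\rho$ sends a vector $\mathbf z$ to an eigenvector for the largest eigenvalue of $A_0(\mathbf z\mathbf z^\top)$. The proof of Lemma 3.3 identifies this eigenvector along every run. The proof of Lemma 3.4 also applies, since the differential of $\mathbf z\mapsto P(\mathbf z\mathbf z^\top)$ is $\mathbf y\mapsto2P(\mathbf y\mathbf z^\top)$, which is onto at the point constructed there.

For the last assertion, retain $\mathbf e_*$ and rearrange the matrix $A_1$ of Theorem 5.2 instead. A halting run reaches $\mathbf e_*$ and stays there. On an infinite run, $\mathbf x^{[p]}$ and $\mathbf x^{[p+1]}$ always belong to different nodes and are orthogonal. ∎

In particular, the 4-cycle gives a positive definite density matrix on $\mathbb R^{12}\otimes\mathbb R^{12}$ for which the see-saw iterates fail to converge from almost every start. Example 2 gives one on $\mathbb R^{60}\otimes\mathbb R^{60}$ for which they are almost always chaotic.

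## 6. Conclusion.

Under Condition S, the convergence theorem for the SVD-like iteration extends from positive definite to positive semidefinite matrices. It does not extend to any class defined by allowing one sufficiently small negative eigenvalue. In such a class, accumulation sets can be infinite and no algorithm decides convergence, although the objective values still converge.

The two-point behavior observed by Chu and Lin holds for generic symmetric matrices, so our examples are necessarily exceptional. Their singular value gaps tend to zero, and a floating-point computation can be expected to follow them for only finitely many steps. Each finite segment of a regular trajectory does persist, approximately, on an open set of matrices. Thus generic matrices near that of Example 1 can circle its three blocks arbitrarily many times before settling.

We have not determined the smallest dimensions in which a regular trajectory can have three accumulation points. Nor have we settled whether regular trajectories must converge for singular positive semidefinite matrices that violate Condition S.
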